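# A short proof of asymptotic normality for averaged projected stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged projected stochastic gradient descent (APSGD) estimates a parameter subject to linear-equality constraints in one pass over the data. Liu, Yuan and Shang derived its asymptotic expansion and its degenerate normal limit. We give a short, self-contained proof of their theorem under the same assumptions. The proof multiplies the squared error by an explicit positive random weight, after which the iterates obey the mean-square recursion of a strongly convex problem. It needs no almost sure convergence of the iterates, no stopping times, no products of matrices and no martingale limit theorem. It also gives a rate for the remainder.

## 1. Introduction

When observations arrive as a stream, or are too numerous to store, an estimate has to be updated one observation at a time. Stochastic gradient descent (SGD), which goes back to Robbins and Monro [11], is the standard way to do this. Averaging its iterates gives a root-$T$ consistent and asymptotically normal estimate [10, 13].

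Analyses of the averaged estimate fall into two groups. The first follows Polyak and Juditsky [10]. One proves almost sure convergence with the Robbins–Siegmund theorem [12], bounds the iterates up to a stopping time, compares them with a linear recursion solved by products of matrices, and applies a martingale central limit theorem. Fort [5] takes convergence as given and argues on the event where it holds. For a recent exposition of the central limit theorem, see [1, Section 12.3].

The second group bounds moments of the iterates directly. This avoids localization at the price of stronger hypotheses, such as strong convexity and fourth moments in [8], or higher and exponential moments in [6].

For constrained problems, Duchi and Ruan [4] extended the theorem of [10] to recursions on a subspace, and Davis, Drusvyatskiy and Jiang [3] treated nonlinear constraints. Both impose stronger conditions on the noise than those considered here. Liu, Yuan and Shang [7, Theorem 1] treated linear-equality constraints with two moments and with strong convexity only near the minimizer. Their proof belongs to the first group and consists of twelve lemmas. One could also pass to coordinates on the constraint set and quote [10], but this only moves the work into the proof of [10].

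The purpose of this paper is to prove [7, Theorem 1] at full strength by a direct second-moment computation. We make three contributions.

(i) We exhibit a random weight $W\in(0,1]$ such that the iterates $\theta_t$, with learning rate $\gamma_t$, satisfy $\mathrm E(W\|\theta_t-\theta^*\|^2)=O(\gamma_t)$. Its proof replaces both the convergence proof and the localization.

(ii) We deduce the theorem, with a rate for the remainder, by one summation by parts and the central limit theorem for i.i.d. vectors. No result on stochastic approximation is quoted.

(iii) We show by an example that the bound fails without the weight. Hence the moment arguments of the second group cannot give the theorem in this generality.

Section 2 describes the model. Section 3 states the theorem and the weighted bound, and compares the argument with earlier ones. The proofs are in the appendix. The covariance estimator and the specification test of [7] are not revisited.

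## 2. Problem formulation

Let $Z,Z_1,Z_2,\ldots$ be i.i.d., and let $l(\theta,z)$ be a loss function that is differentiable in $\theta$. The parameter of interest is

$$
\theta^*=\operatorname*{argmin}_{\theta\in\mathbb R^p}L(\theta),\qquad L(\theta)=\mathrm E\,l(\theta,Z).
$$

It is known to satisfy $B\theta^*=b$ for a given matrix $B$ and vector $b$. Linear and logistic regression are standard instances. The objective may grow only linearly at infinity, as it does in logistic regression and in the following simpler model.

**Example 1** (Linear growth). Let $p=1$, $B=0$, $b=0$ and $l(\theta,z)=\sqrt{1+\theta^2}-z\theta$. Let $Z$ be symmetric with $\Pr(|Z|>u)=u^{-3}$ for $u\ge1$. Then $L(\theta)=\sqrt{1+\theta^2}$, $\theta^*=0$ and $\mathrm EZ^2=3$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $A^-$ for the Moore–Penrose inverse of $A$. The $\sigma$-algebra generated by $Z_1,\ldots,Z_t$ is $\mathcal F_t$, with $\mathcal F_0$ trivial, and $\mathrm E_t=\mathrm E(\cdot\mid\mathcal F_t)$.

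## 3. Projected Polyak–Ruppert averaging

Let $\Pi$ be the Euclidean projection onto $\{\theta:B\theta=b\}$, and let $P$ be the orthogonal projection matrix onto $\mathrm{Ker}(B)$. Starting from a fixed $\theta_0\in\mathbb R^p$, which need not be feasible, define

$$
\theta_t=\Pi\big(\theta_{t-1}-\gamma_t\nabla l(\theta_{t-1},Z_t)\big),\qquad 
\overline\theta_T=\frac1T\sum_{t=1}^T\theta_t .
$$

Because $B\theta^*=b$, we have $\Pi(\theta)=\theta^*+P(\theta-\theta^*)$. The error $\Delta_t=\theta_t-\theta^*$ therefore satisfies

$$
\Delta_t=P\big(\Delta_{t-1}-\gamma_t\nabla l(\theta_{t-1},Z_t)\big),\qquad t\ge1. \tag{3.1}
$$

We work under the hypotheses of [7].

**Assumption A1.** For some $K,\epsilon>0$:

(i) $\gamma_t=\gamma t^{-\rho}$ with $\gamma>0$ and $1/2<\rho<1$.

(ii) $L$ is convex and continuously differentiable, has the unique minimizer $\theta^*$, and is twice continuously differentiable there.

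(iii) $\nabla L$ is $K$-Lipschitz on $\mathbb R^p$.

(iv) $G=\nabla^2L(\theta^*)$ is positive definite, and $\|\nabla^2L(\theta)-G\|\le K\|\theta-\theta^*\|$ whenever $\|\theta-\theta^*\|\le\epsilon$.

(v) $\mathrm E\|\nabla l(\theta,Z)\|^2\le K(1+\|\theta\|^2)$ for every $\theta$, and $S=\mathrm E[\nabla l(\theta^*,Z)\nabla l(\theta^*,Z)^\top]$ is positive definite.

(vi) $\mathrm E\|\nabla l(\theta,Z)-\nabla l(\theta^*,Z)\|^2\le\delta(\|\theta-\theta^*\|)$ whenever $\|\theta-\theta^*\|\le\epsilon$, where $\delta(v)\to0$ as $v\to0$.

(vii) Every $\theta$ has a neighborhood on which $\|\nabla l(\cdot,Z)\|$ is almost surely bounded by an integrable function of $Z$.

(viii) $P^2=P^\top=P$, and $P$ has rank $d\in\{0,\ldots,p\}$.

**Remark 1.** Condition (vii) allows differentiation under the expectation, so $\mathrm E_{t-1}\nabla l(\theta_{t-1},Z_t)=\nabla L(\theta_{t-1})$. Condition (ii) gives $\nabla L(\theta^*)=0$. Both facts are used below without comment.

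**Theorem 1** (Liu, Yuan and Shang [7]). *Let Assumption A1 hold, and put $\zeta_t=\nabla l(\theta_{t-1},Z_t)-\nabla L(\theta_{t-1})$. Then*

$$
\overline\theta_T=\theta^*-\frac1T\sum_{t=1}^T(PGP)^-\zeta_t+o_p(T^{-1/2}), \tag{3.2}
$$

*and $\sqrt T(\overline\theta_T-\theta^*)$ converges in distribution to $N\big(0,(PGP)^-S(PGP)^-\big)$.*

Our proof gives slightly more. The remainder in (3.2) is $O_p(T^{-\rho}+T^{\rho/2-1})$. Also, (3.2) remains true, with remainder $o_p(T^{-1/2})$, when $\zeta_t$ is replaced by the i.i.d. vectors $\nabla l(\theta^*,Z_t)$.

The theorem would follow quickly from the bound $\mathrm E\|\Delta_t\|^2=O(\gamma_t)$, which holds for strongly convex $L$. Under Assumption A1 this bound can be false.

**Example 1** (Continued). Take $\theta_0=0$ and $\gamma=1$. Assumption A1 holds with $G=1$ and $S=3$. Put $\Gamma_t=\sum_{s\le t}\gamma_s$, so that $1\le\Gamma_t\le t^{1-\rho}/(1-\rho)$. Since $\theta_1=Z_1$ and $|L'|\le1$, we have $\mathrm E(\theta_t\mid Z_1)\ge Z_1-\Gamma_t$. By Jensen's inequality, for $q\ge1$,

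$$
\mathrm E|\theta_t|^q\ge\Gamma_t^q\Pr(Z_1>2\Gamma_t)=\Gamma_t^{q-3}/16 .
$$

The same argument applies to $\overline\theta_t$. Thus $\mathrm E\theta_t^2/\gamma_t\to\infty$ and $T\,\mathrm E\overline\theta_T^{\,2}\to\infty$ for every $\rho\in(1/2,1)$. For $\rho>3/4$, even $\sqrt T\,\mathrm E|\overline\theta_T|\to\infty$.

The failure comes from rare paths that travel far from $\theta^*$ and return slowly. We discount such paths by setting

$$
D_t=\Delta_{t-1}^\top\nabla L(\theta_{t-1}),\qquad 
W_t=\exp\Big(-4\sum_{s=1}^t\gamma_sD_s\Big),\qquad W=\lim_{t\to\infty}W_t .
$$

Convexity gives $D_t\ge0$, so $W_t$ decreases from $W_0=1$ to $W$. Note that $W_t$ is $\mathcal F_{t-1}$-measurable.

**Lemma 1.** *Let Assumption A1 hold. Then*

*(i) $\sup_t\mathrm E\|\Delta_t\|^2<\infty$, and $W>0$ almost surely;*

*(ii) $\mathrm E(W_t\|\Delta_t\|^2)=O(\gamma_t)$.*

The lemma rests on the inequality $-D_t\le(D_t-\mu)\|\Delta_{t-1}\|^2$, valid for some $\mu>0$. It says that step $t$ contracts as in the strongly convex case, apart from a factor of at most $e^{4\gamma_tD_t}$. The weight cancels these factors, and the most basic SGD estimate shows that their product is finite. Since $1/W$ is a single finite random variable, the weight has no effect on statements in probability.

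The table compares the two proofs of Theorem 1.

| Task | Proof in [7], following [10] | Present proof |
|---|---|---|
| Almost sure convergence | Robbins–Siegmund theorem, applied to two processes | Not needed |
| Rate of the iterates | Two families of stopping times, later removed from each error term | One weighted recursion |
| Linearization | Auxiliary linear process, matrix products, summation by parts, Kronecker's lemma | One summation by parts |
| Normal limit | Conditional covariances, Lindeberg condition, martingale central limit theorem | One variance bound and the i.i.d. central limit theorem |

**Remark 2.** Several ingredients are classical. The estimate behind Lemma 1(i) is already in [11], and the induction that ends the proof of Lemma 1(ii) is a case of Chung's lemma [2]. Summation by parts is used for averaged iterates in [8, 9], and for the auxiliary process in [7]. The splitting of the noise appears in [4, 7, 10]. Versions of the facts in Lemma A.1 are in [7, 15].

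Discounting by a predictable factor is also an old device. It is used in the proof of the Robbins–Siegmund theorem [12]. Exponential weights whose exponent is finite by an energy estimate are standard for the stochastic Navier–Stokes equations [14].

The closest statements to Lemma 1 are the stopped bounds in [7, 10] and [5, Proposition 3.1]. The latter writes $\|\Delta_t\|^2/\gamma_t$, on suitable subsets of the event of convergence, as an almost surely bounded factor times an $L^1$-bounded one. To our knowledge, the new element here is the explicit weight $W_t$, and its use to reach the limit theorem without first proving convergence or localizing.

## Appendix

Section A.1 contains three deterministic facts. Section A.2 derives Theorem 1 from these facts and Lemma 1. Section A.3 proves Lemma 1 using only Section A.1.

### A.1. Preliminary lemma

Put $H=(PGP)^-$ and, for $x\in\mathbb R^p$,

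$$
r(x)=\nabla L(\theta^*+x)-Gx,\qquad D(x)=x^\top\nabla L(\theta^*+x).
$$

In this notation $D_t=D(\Delta_{t-1})$.

**Lemma A.1.** *Let Assumption A1 hold. There are $K_0,\mu>0$ such that, for all $x\in\mathbb R^p$,*

*(i) $H^\top=H$, $HP=H$ and $HGP=P$;*

*(ii) $\|r(x)\|\le K_0\|x\|^2$;*

*(iii) $-D(x)\le(D(x)-\mu)\|x\|^2$.*

**Proof.** (i) Since $G$ is positive definite, the symmetric matrix $A=PGP$ has the same kernel as $P$, and hence the same range. Therefore $H=A^-$ is symmetric and $HA=AH=P$. It follows that $HP=HAH=H$ and $HGP=HPGP=P$.

(ii) We have $r(0)=0$, and by A1(iv) the Jacobian of $r$ has norm at most $K\|x\|$ for $\|x\|\le\epsilon$. So $\|r(x)\|\le K\|x\|^2$ on this ball. Outside it, A1(iii) gives

$$
\|r(x)\|\le(K+\|G\|)\|x\|\le(K+\|G\|)\|x\|^2/\epsilon .
$$

(iii) Let $\lambda$ be the smallest eigenvalue of $G$, and let $a=\lambda/(2K_0)$. For $\|x\|\le a$, part (ii) gives $D(x)=x^\top Gx+x^\top r(x)\ge\lambda\|x\|^2/2$. For a unit vector $u$, convexity shows that $D(su)=s\cdot\frac{d}{ds}L(\theta^*+su)$ is a product of two nonnegative nondecreasing functions of $s\ge0$. Hence $D(x)\ge\lambda a^2/2$ for $\|x\|\ge a$. In both cases

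$$
(1+\|x\|^2)D(x)\ge\mu\|x\|^2,\qquad \mu=\tfrac{\lambda}{2}\min\{1,a^2\},
$$

which is (iii) rearranged. ∎

### A.2. Proof of Theorem 1

We bound each error term in mean after multiplying it by $W$. Since $0<W\le W_t\le1$, Lemma 1 and the Cauchy–Schwarz inequality give

$$
\mathrm E(W\|\Delta_t\|^2)=O(t^{-\rho}),\qquad \mathrm E(W\|\Delta_t\|)=O(t^{-\rho/2}). \tag{A.1}
$$

To remove the weight from random variables $X_T\ge0$, write $X_T=W^{-1}(WX_T)$. By Markov's inequality, $\mathrm E(WX_T)=O(c_T)$ implies $X_T=O_p(c_T)$, and $\mathrm E(WX_T)=o(c_T)$ implies $X_T=o_p(c_T)$.

*Step 1: the expansion.* Multiply (3.1) by $H/\gamma_t$ and use $HP=H$ to obtain

$$
HG\Delta_{t-1}+H\zeta_t=\gamma_t^{-1}H(\Delta_{t-1}-\Delta_t)-Hr(\Delta_{t-1}).
$$

For $t\ge1$ we have $\Delta_t=P\Delta_t$, so $HG\Delta_t=\Delta_t$ by Lemma A.1(i). Summing by parts over $t=1,\ldots,T$ gives

$$
\begin{aligned}
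R_T:=\sum_{t=1}^T(\Delta_t+H\zeta_t)
={}&(\gamma_1^{-1}H-HG)\Delta_0+(I-\gamma_T^{-1}H)\Delta_T\\
&+\sum_{t=1}^{T-1}(\gamma_{t+1}^{-1}-\gamma_t^{-1})H\Delta_t-\sum_{t=0}^{T-1}Hr(\Delta_t).
\end{aligned}
$$

Here $0\le\gamma_{t+1}^{-1}-\gamma_t^{-1}\le t^{\rho-1}/\gamma$. Applying (A.1) and Lemma A.1(ii) to the four terms, we find

$$
\mathrm E(W\|R_T\|)=O\Big(1+T^{\rho/2}+\sum_{t=1}^Tt^{\rho/2-1}+\sum_{t=1}^Tt^{-\rho}\Big)=O\big(T^{\rho/2}+T^{1-\rho}\big).
$$

The remainder in (3.2) is exactly $R_T/T$, so it is $O_p(T^{\rho/2-1}+T^{-\rho})$. This is $o_p(T^{-1/2})$ because $1/2<\rho<1$.

*Step 2: the normal limit.* Put $\xi_t=\zeta_t-\nabla l(\theta^*,Z_t)$ and $N_t=\sum_{s=1}^t\xi_s$, with $N_0=0$. Fix $\alpha>0$. There is a constant $C_\alpha$ such that

$$
\mathrm E\|\nabla l(\theta^*+x,Z)-\nabla l(\theta^*,Z)\|^2\le\alpha+C_\alpha\|x\|^2\qquad\text{for all }x .
$$

Indeed, by A1(vi) the left side is at most $\alpha$ on a small ball around $0$. By A1(v) it is at most a constant times $\|x\|^2$ outside that ball.

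The vector $\xi_t$ equals $\nabla l(\theta_{t-1},Z_t)-\nabla l(\theta^*,Z_t)$ minus its conditional mean. Hence

$$
\mathrm E_{t-1}\xi_t=0,\qquad \mathrm E_{t-1}\|\xi_t\|^2\le\alpha+C_\alpha\|\Delta_{t-1}\|^2,
$$

and $\xi_t$ is square integrable by Lemma 1(i). Since $W_t$ is $\mathcal F_{t-1}$-measurable and $W_t\le W_{t-1}\le1$,

$$
\begin{aligned}
\mathrm E(W_t\|N_t\|^2)&=\mathrm E\big[W_t\big(\|N_{t-1}\|^2+\mathrm E_{t-1}\|\xi_t\|^2\big)\big]\\
&\le\mathrm E(W_{t-1}\|N_{t-1}\|^2)+\alpha+C_\alpha\mathrm E(W_{t-1}\|\Delta_{t-1}\|^2).
\end{aligned}
$$

The last term tends to zero by Lemma 1(ii). Summing over $t\le T$ and using $W\le W_T$ gives $\limsup_TT^{-1}\mathrm E(W\|N_T\|^2)\le\alpha$. As $\alpha$ is arbitrary, $N_T=o_p(\sqrt T)$. Together with Step 1, this yields

$$
\sqrt T(\overline\theta_T-\theta^*)=-\frac1{\sqrt T}\sum_{t=1}^TH\nabla l(\theta^*,Z_t)+o_p(1).
$$

The summands are i.i.d. with mean zero and covariance $HSH$. The classical central limit theorem and Slutsky's lemma give the limit $N(0,HSH)$. ∎

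### A.3. Proof of Lemma 1

Take squared norms in (3.1), and use $\|Px\|\le\|x\|$ and A1(v). With $K_1=2K(1+\|\theta^*\|^2)$, this gives

$$
\mathrm E_{t-1}\|\Delta_t\|^2\le\|\Delta_{t-1}\|^2-2\gamma_tD_t+K_1\gamma_t^2\big(1+\|\Delta_{t-1}\|^2\big). \tag{A.2}
$$

(i) Let $u_t=1+\mathrm E\big(\|\Delta_t\|^2+2\sum_{s=1}^t\gamma_sD_s\big)$. Since every $D_s$ is nonnegative, (A.2) gives $u_t\le(1+K_1\gamma_t^2)u_{t-1}$. As $\sum_t\gamma_t^2<\infty$, the sequence $u_t$ is bounded. Thus $\mathrm E\|\Delta_t\|^2$ is bounded. By monotone convergence $\sum_{s\ge1}\gamma_sD_s$ has finite mean, so $W>0$ almost surely.

(ii) Since $\rho<1$, we have $\gamma_{t-1}-\gamma_t=O(t^{-1-\rho})=o(\gamma_t^2)$. Choose $t_0\ge1$ such that, for all $t>t_0$,

$$
K_1\gamma_t\le\mu,\qquad \mu\gamma_t\le\tfrac12,\qquad \gamma_{t-1}-\gamma_t\le\tfrac12\mu\gamma_t^2 .
$$

For such $t$, inserting Lemma A.1(iii) into (A.2) gives

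$$
\begin{aligned}
\mathrm E_{t-1}\|\Delta_t\|^2&\le(1-\mu\gamma_t+2\gamma_tD_t)\|\Delta_{t-1}\|^2+K_1\gamma_t^2\\
&\le(1-\mu\gamma_t)\,e^{4\gamma_tD_t}\|\Delta_{t-1}\|^2+K_1\gamma_t^2 ,
\end{aligned}
$$

where the second line uses $e^y\ge1+y$ and $1-\mu\gamma_t\ge1/2$. Multiply by the $\mathcal F_{t-1}$-measurable variable $W_t=W_{t-1}e^{-4\gamma_tD_t}\le1$ and take expectations. The numbers $v_t=\mathrm E(W_t\|\Delta_t\|^2)$, which are finite by (i), then satisfy

$$
v_t\le(1-\mu\gamma_t)v_{t-1}+K_1\gamma_t^2,\qquad t>t_0 .
$$

Choose $M\ge2K_1/\mu$ such that $v_t\le M\gamma_t$ for $1\le t\le t_0$. If $t>t_0$ and $v_{t-1}\le M\gamma_{t-1}$, then

$$
v_t\le M\gamma_{t-1}-M\mu\gamma_t^2+K_1\gamma_t^2\le M\gamma_t-\big(\tfrac12M\mu-K_1\big)\gamma_t^2\le M\gamma_t .
$$

By induction, $v_t\le M\gamma_t$ for all $t\ge1$. ∎

## References

[1] S. Chewi, Lectures on optimization, arXiv:2605.07006 (2026).

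[2] K. L. Chung, On a stochastic approximation method, Annals of Mathematical Statistics 25 (1954) 463–483.

[3] D. Davis, D. Drusvyatskiy, L. Jiang, Asymptotic normality and optimality in nonsmooth stochastic approximation, arXiv:2301.06632 (2023).

[4] J. C. Duchi, F. Ruan, Asymptotic optimality in stochastic optimization, Annals of Statistics 49 (2021) 21–48.

[5] G. Fort, Central limit theorems for stochastic approximation with controlled Markov chain dynamics, ESAIM: Probability and Statistics 19 (2015) 60–80. Numbering as in arXiv:1309.3116.

[6] S. Gadat, F. Panloup, Optimal non-asymptotic analysis of the Ruppert–Polyak averaging stochastic algorithm, Stochastic Processes and their Applications 156 (2023) 312–348.

[7] R. Liu, M. Yuan, Z. Shang, Online statistical inference for parameters estimation with linear-equality constraints, arXiv:2105.10315 (2021).

[8] E. Moulines, F. Bach, Non-asymptotic analysis of stochastic approximation algorithms for machine learning, Advances in Neural Information Processing Systems 24 (2011).

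[9] M. Pelletier, Asymptotic almost sure efficiency of averaged stochastic algorithms, SIAM Journal on Control and Optimization 39 (2000) 49–72.

[10] B. T. Polyak, A. B. Juditsky, Acceleration of stochastic approximation by averaging, SIAM Journal on Control and Optimization 30 (1992) 838–855.

[11] H. Robbins, S. Monro, A stochastic approximation method, Annals of Mathematical Statistics 22 (1951) 400–407.

[12] H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: J. S. Rustagi (Ed.), Optimizing Methods in Statistics, Academic Press, 1971, pp. 233–257.

[13] D. Ruppert, Efficient estimations from a slowly convergent Robbins–Monro process, Technical report, Cornell University, 1988.

[14] B. Schmalfuss, Qualitative properties for the stochastic Navier–Stokes equation, Nonlinear Analysis 28 (1997) 1545–1563.

[15] W. J. Su, Y. Zhu, Uncertainty quantification for online learning and stochastic approximation via hierarchical incremental gradient descent, arXiv:1802.04876 (2018).
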